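# Quantum Graph Convolutional Networks: a Short Proof of the Gradient Variance Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum graph convolutional networks store a graph with $N$ nodes and $C$ features per node in logarithmically many qubits, so their usefulness depends on how quickly their gradients shrink with $N$ and $C$. Iosif et al. bounded the expected gradient variance above by $O(C^{-1})$ and, under a sign condition on the ansatz, below by $\Omega(N^{-1}C^{-1})$. They also identified $C^{-2}+N^{-1}C^{-1}$ as its typical order. We give a short, self-contained proof of these results. Subtracting the mean from each feature vector splits the cost into orthogonal terms: one that does not involve the graph, and $N$ that are bounded by a single inequality. The argument treats weighted regular graphs, any number of layers and linear graph convolutions together, and it gives explicit constants at every size.

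## 1 Introduction

Graph convolutional networks classify the nodes of a graph by averaging features along edges and applying a trainable map. In the Quantum Graph Convolutional Networks (QGCNs) of Liao, Zhang and Ferrie [1], the features are amplitude encoded and the trainable map is a variational circuit. Such circuits can suffer from *barren plateaus* [2], so one needs to know the variance of the cost gradient at a random initialization.

General results exist for costs that are expectation values. Arrasmith et al. [3] relate gradient concentration to cost concentration, and Letcher et al. [4] bound both without design assumptions. The QGCN cost is instead the real part of an amplitude. Its gradient variance was bounded by Iosif, San Sebastian, Limbäck-Stokin, Lo and Liao [5]. Their proof expands a circuit with $D$ angles into $2^D$ terms, sorts pairs of edges into four classes, and estimates three sums over Hamming weights. It then repeats the count for weighted graphs and constructs auxiliary graphs for deeper models. The longer article by the same group [6] also passes from one layer to the other models through weighted graphs. We know of no other proof.

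In this work we obtain the bounds of [5] without any of these steps, by centering the features before squaring the cost. The upper and lower bounds are proved in full in Appendices A.1–A.3, using only second moments of independent random variables. Appendix A.4 proves the typical scaling.

Several ingredients are borrowed. Centering is the first step of Hoeffding's decomposition [7]. The equality of cost and gradient variances is a form of the parameter-shift rule [8], and it appears in [5, App. D.3.1], where it serves only to treat the filter coefficients. The gate substitution behind the lower bound and the random-overlap explanation of the typical scaling are also from [5]. We read that substitution as multiplication by $\mathrm i$; a related role for this phase appears in [9]. Everything we need from these ideas is proved below.

## 2 Preliminaries: The Model and Its Cost

The model has an address register of dimension $N\ge1$ and a data register of dimension $C\ge2$. In [5] these dimensions are powers of two, written $N_i$ and $N_k$. Node $i$ carries a feature vector $x_i$ and a target $y_i$, both unit vectors in $\mathbb R^C$. They are loaded as $|\psi_X\rangle=N^{-1/2}\sum_i|i\rangle|x_i\rangle$ and $|\psi_Y\rangle=N^{-1/2}\sum_j|j\rangle|y_j\rangle$.

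A real graph filter $A$ acts on the addresses and an ansatz $U(\theta)$ acts on the data. The cost is

$$
L=-\operatorname{Re}\langle\psi_Y|A\otimes U(\theta)|\psi_X\rangle=-\frac1N\sum_{i,j}A_{ji}\,y_j^TR\,x_i, \tag{1}
$$

where $R=\operatorname{Re}U(\theta)$ is taken entrywise. For real $v$ we have $\|Rv\|\le\|Uv\|=\|v\|$. The ansatz is

$$
U(\theta)=W_{D+1}\,e^{-\mathrm i\theta_DV_D}W_D\cdots e^{-\mathrm i\theta_1V_1}W_1,\qquad D\ge1, \tag{2}
$$

with fixed unitaries $W_\eta$ and Hermitian generators satisfying $V_\eta^2=\mathbb 1$. One example, for $C=2^n$, is the Instantaneous Quantum Polynomial (IQP) ansatz

$$
U_{\rm IQP}(\theta)=H^{\otimes n}\exp\Big(\mathrm i\sum_a\theta_aZ_a+\mathrm i\sum_{a<b}\theta_{ab}Z_aZ_b\Big)H^{\otimes n}.
$$

Let $\hat A$ be the normalized adjacency matrix with self-loops. The $K$-layer Quantum Simple Graph Convolution (QSGC) has $A=\hat A^K$. The Quantum Linear Graph Convolution (QLGC) of [5] has $A=\sum_{p=1}^Kc_p\hat A^p$, with trainable coefficients $c_p\ge0$ summing to one.

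## 3 Gradient Variance Bounds

The quantity of interest is the gradient variance averaged over the data,

$$
\mathcal V(U)=\mathbb E_{x,y}\big[\operatorname{Var}_\theta(\partial L/\partial\theta_\mu)\big].
$$

**Assumptions.** We keep those of [5].

1. The angles are uniform on $[-\pi,\pi]$.
2. Each $y_j$ is a uniformly chosen standard basis vector. Each $x_i$ is a uniformly chosen nonzero string in $\{0,1\}^C$, scaled to unit length.
3. All angles, features and targets are independent.
4. The graph is regular, possibly with weighted edges.

Regularity makes $\hat A$ *doubly stochastic*: its entries are nonnegative, and every row and column sums to one. Products and convex combinations preserve this property, so all the filters above have it. We use nothing else about the graph.

The lower bound needs one further hypothesis. Fix $\lambda\le D$, and let the *flip* $U'$ of $U$ be obtained by replacing $W_\lambda$ with $V_\lambda W_\lambda$. We say that $U$ satisfies the *sign condition* if $\mathcal V(U)\ge\mathcal V(U')$. Flipping twice restores $U$, so at least one of the two ansätze satisfies it. This is the condition imposed in [5], as we check in Appendix C.

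**Results.** Parts (a) and (b) below are Eq. (2) of [5] together with its attainment by the IQP ansatz. Part (c) is Eq. (3) of [5]. There, an arbitrary ansatz is modeled by treating its overlaps as those of random states, and we make this precise with a single Haar-random gate.

**Theorem 1** *Let $A$ be doubly stochastic. Then $\mathcal V(U)$ does not depend on $\mu$, and the following hold.*

*(a) Every ansatz satisfies $\mathcal V(U)\le 1/C$, and $\mathcal V(U_{\rm IQP})\ge 1/(8C)$.*

*(b) Every ansatz satisfies $\mathcal V(U)+\mathcal V(U')\ge 1/(4NC)$. In particular, the sign condition gives $\mathcal V(U)\ge 1/(8NC)$.*

*(c) Put $\tau=C^{-2}+N^{-1}C^{-1}$. Suppose one gate $W_\eta$ is Haar random and independent of the other gates. Then $\tau/16\le\mathbb E\,\mathcal V(U)\le2\tau$. Moreover, for every $\delta>0$, with probability at least $1-5\delta$ over the gates,*

$$
\delta^2\tau/16\le\mathcal V(U)\le2\tau/\delta .
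$$

*For the QLGC, the same statements hold when the variance also runs over independently initialized coefficients, and for the derivatives $\partial L/\partial c_p$.*

All parts follow from one formula. Let $u=(1,\dots,1)^T/\sqrt C$, and define

$$
F(U)=\Big(1-\frac1N\Big)\,\mathbb E_\theta(u^TRu)^2+\frac1N\,\mathbb E_\theta\|Ru\|^2. \tag{3}
$$

This number lies in $[0,1]$ and involves neither the filter nor the data.

**Proposition 2** *The number $m=\mathbb E[u^Tx_1]$ lies in $[\frac12,1]$. For every doubly stochastic $A$ and every ansatz,*

$$
C\,\mathcal V(U)=m^2F(U)+\varepsilon,\qquad 0\le\varepsilon\le\frac{1-m^2}{N}. \tag{4}
$$

## 4 Note on Sharpness and the Sign Condition

Eq. (4) has some further consequences, none of which is needed for Theorem 1.

**Optimality of the IQP ansatz.** The explicit upper bound in [5] is twice the IQP value, and its tightness is left open there. As a function of one angle, $u^TRu$ is a sinusoid of amplitude at most one, so its mean square is at most $1/2$. Hence $C\mathcal V(U)\le m^2/2+1/N$ for every ansatz. Since $F(U_{\rm IQP})=1/2$ (Appendix A.3),

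$$
\mathcal V(U)\le(1+8/N)\,\mathcal V(U_{\rm IQP}).
$$

On large graphs the IQP ansatz is therefore optimal even in its leading constant.

**The lower bound is attained.** Let $X_1,Y_1,Z_1$ be the Pauli operators on the first data qubit. Both $e^{-\mathrm i\theta X_1}Z_1$ and its flip have $u^TRu=0$, so both have $\mathcal V\le1/(NC)$.

**When the sign condition matters.** The ansatz $e^{-\mathrm i\theta Y_1}Y_1$ has purely imaginary entries, so its cost vanishes identically. Some condition is thus necessary in general.

None is needed when $V_D$ and $W_{D+1}$ are real. For a real input $v$, let $\chi$ be the vector entering the last rotation. Then

$$
Rv=W_{D+1}\big(\cos\theta_D\operatorname{Re}\chi+\sin\theta_D\,V_D\operatorname{Im}\chi\big),\qquad\text{so}\qquad\mathbb E_\theta\|Rv\|^2=\tfrac12\|v\|^2. \tag{5}
$$

Taking $v=u$ in Eq. (4) gives $\mathcal V\ge1/(8NC)$. This covers any ansatz of the form (2) that ends in a $Z$ rotation followed by CNOT gates.

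## 5 Discussion and Outlook

We derived the trainability bounds of [5] from one orthogonal splitting of the cost. The splitting also explains why all the architectures behave alike. A doubly stochastic filter leaves the mean feature unchanged, so edges, weights and layers affect only the remainder $\varepsilon$ in Eq. (4).

We have not revisited the complexity and dequantization estimates of [5]. As in that work, the bounds are averages over data whose targets are independent of the features. Correlated data would introduce cross terms into the splitting, and controlling them is a natural next step.

# APPENDIX

Appendix A proves Proposition 2 and Theorem 1 for a fixed filter, and Appendix B adds the trainable QLGC coefficients. Appendix C compares our hypotheses and constants with those of [5] and is not part of the proof. The last section holds two elementary lemmas, neither of which is used for parts (a) and (b).

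## A Proof of the variance bounds

### A.1 From the gradient to the cost

Since $V_\mu^2=\mathbb 1$, we have $e^{-\mathrm i\theta_\mu V_\mu}=\cos\theta_\mu\,\mathbb 1-\mathrm i\sin\theta_\mu V_\mu$. With the data and the other angles fixed, the cost therefore has the form $\alpha\cos\theta_\mu+\beta\sin\theta_\mu$. This function and its derivative both have mean zero and mean square $(\alpha^2+\beta^2)/2$. Averaging over the other angles gives, for every $\mu$,

$$
\operatorname{Var}_\theta(\partial L/\partial\theta_\mu)=\operatorname{Var}_\theta(L)=\mathbb E_\theta L^2. \tag{6}
$$

### A.2 Averaging over the features and targets

*Proof of Proposition 2.* By symmetry among the coordinates, $\mathbb E x_i=mu$. A string of Hamming weight $w$ gives $u^Tx_i=\sqrt{w/C}\in[w/C,1]$, and the nonzero strings have mean weight at least $C/2$. Hence $\frac12\le m\le1$. Write

$$
x_i=mu+\xi_i,\qquad\text{so that}\qquad\mathbb E\xi_i=0,\quad\mathbb E\|\xi_i\|^2=1-m^2.
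$$

For a fixed $v\in\mathbb R^C$, the variables $y_j^Tv$ are independent, with mean $u^Tv/\sqrt C$ and mean square $\|v\|^2/C$. So for any probability vector $q$, expanding the square gives

$$
C\,\mathbb E_y\Big(\sum_jq_j\,y_j^Tv\Big)^2=(1-\|q\|^2)(u^Tv)^2+\|q\|^2\|v\|^2\le\|v\|^2. \tag{7}
$$

Now fix $\theta$. The rows of $A$ sum to one, so Eq. (1) becomes

$$
-L=T_0+\frac1N\sum_{i=1}^NT_i,\qquad T_0=\frac1N\sum_jy_j^T(mRu),\qquad T_i=\sum_jA_{ji}\,y_j^T(R\xi_i).
$$

Given the targets, $T_0$ is constant and $T_1,\dots,T_N$ are independent with mean zero. All cross terms therefore vanish:

$$
\mathbb E_{x,y}L^2=\mathbb E\,T_0^2+\frac1{N^2}\sum_{i=1}^N\mathbb E\,T_i^2. \tag{8}
$$

Apply Eq. (7) to $T_0$, with $q_j=1/N$. Apply it also to $T_i$, conditionally on $\xi_i$, with $q$ the $i$-th column of $A$. This gives

$$
C\,\mathbb E\,T_0^2=m^2\Big[\Big(1-\frac1N\Big)(u^TRu)^2+\frac{\|Ru\|^2}N\Big],\qquad C\,\mathbb E\,T_i^2\le\mathbb E\|R\xi_i\|^2\le1-m^2.
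$$

Averaging Eq. (8) over $\theta$ and using Eq. (6) yields Eq. (4). $\square$

### A.3 Upper and lower bounds

**Upper bound.** Since $F\le1$, Eq. (4) gives $C\mathcal V\le m^2+(1-m^2)=1$.

**IQP ansatz.** We have $H^{\otimes n}u=|0\cdots0\rangle$, so $U_{\rm IQP}\,u=e^{\mathrm i\phi}u$, where $\phi$ is the sum of the angles. Thus $Ru=(\cos\phi)u$, $F=\mathbb E\cos^2\phi=1/2$, and $C\mathcal V\ge m^2/2\ge1/8$. This proves (a).

**Lower bound.** The identity $e^{-\mathrm i\theta_\lambda V_\lambda}V_\lambda=\mathrm i\,e^{-\mathrm i(\theta_\lambda+\pi/2)V_\lambda}$ shows that $U'$ has the same distribution as $\mathrm iU$. So $\operatorname{Re}U'$ is distributed as $-\operatorname{Im}U$. Keeping only the second term of Eq. (3),

$$
F(U)+F(U')\ge\frac1N\,\mathbb E_\theta\big[\|\operatorname{Re}(Uu)\|^2+\|\operatorname{Im}(Uu)\|^2\big]=\frac1N.
$$

Since $C\mathcal V\ge F/4$ by Eq. (4), this proves (b). $\square$

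### A.4 Typical ansätze

Extend $u_1=u$ to an orthonormal basis $u_1,\dots,u_C$ of $\mathbb R^C$, and put $z_l(\theta)=u_l^TRu$. Then

$$
F=\mathbb E_\theta\Big[z_1^2+\frac1N\sum_{l\ge2}z_l^2\Big]=M\int z_l(\theta)^2\,d\nu(l,\theta),\qquad M=1+\frac{C-1}N,
$$

where $\nu$ is a probability measure that does not depend on the gates. Note that $C^2\tau/2\le M\le C^2\tau$.

For each fixed $\theta$, invariance of the Haar measure makes $U(\theta)u$ uniform on the unit sphere of $\mathbb C^C=\mathbb R^{2C}$. Each $z_l(\theta)$ is one real coordinate of this vector. By Lemma 3,

$$
\mathbb E\,z_l^2=\frac1{2C},\qquad\Pr\big(z_l^2\le\delta^2/C\big)\le2\delta.
$$

Thus $\mathbb EF=M/(2C)$. Eq. (4) gives $F/4\le C\mathcal V\le F+1/N$, so $\tau/16\le\mathbb E\mathcal V\le2\tau$. By Markov's inequality, $\mathcal V\le2\tau/\delta$ except with probability at most $\delta$.

The set $\{(l,\theta):z_l(\theta)^2\le\delta^2/C\}$ has expected $\nu$-measure at most $2\delta$. By Markov's inequality again, its measure is at most $1/2$ except with probability at most $4\delta$. In that case $F\ge M\delta^2/(2C)$, and so $\mathcal V\ge\delta^2\tau/16$. This proves (c). $\square$

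## B Trainable filter coefficients

Appendices A.3 and A.4 use the cost only through Eq. (4), so it suffices to check that equation for the QLGC. Let the coefficient vector $c$ have any distribution on the simplex, independent of everything else.

**Gradient in $\theta_\mu$.** For each $c$, this derivative has mean zero over $\theta$. Its variance over $(c,\theta)$ is therefore the average over $c$ of its variance over $\theta$. Since $F$ does not depend on $c$, Eq. (4) survives this averaging.

**Gradient in $c_p$.** The cost is linear in the filter, so $\partial L/\partial c_p$ is the cost with filter $\hat A^p$. By Eq. (6), its expected variance is $\mathcal V(U)$ for that filter, which satisfies Eq. (4).

This completes the proof of Theorem 1. $\square$

## C Comparison with the original formulation

**The sign condition.** Let $L_1=-\langle\psi_Y|A\otimes U|\psi_X\rangle$. The hypothesis in [5] is that the alternating sum in its Eq. (92) is nonnegative. That sum is the expanded form of a positive multiple of $\operatorname{Re}\mathbb E_{x,y,\theta}(\partial_\mu L_1)^2$; see Eqs. (44) and (63) there. Since $U'$ is $\mathrm iU$ up to a shift of one angle,

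$$
\operatorname{Re}\mathbb E(\partial_\mu L_1)^2=\mathbb E(\operatorname{Re}\partial_\mu L_1)^2-\mathbb E(\operatorname{Im}\partial_\mu L_1)^2=\mathcal V(U)-\mathcal V(U').
$$

The two conditions therefore coincide.

**Leading constants.** Let $\rho=\frac1N\sum_{i,j}A_{ij}^2$, which equals $1/(k+1)$ for one layer on an unweighted $k$-regular graph. Using the equality in Eq. (7) for each $T_i$ gives the remainder exactly:

$$
\varepsilon=\frac1N\Big[(1-\rho)\,\mathbb E(u^TR\xi_1)^2+\rho\,\mathbb E\|R\xi_1\|^2\Big].
$$

By Lemma 4, $m^2=\frac12+O(C^{-1})$ and the first expectation is at most $2/C$. The second expectation is at most $1-m^2$, and its values for $U$ and $U'$ sum to $1-m^2$. For the IQP ansatz it equals $(1-m^2)/2$, by Eq. (5). Hence

$$
\begin{aligned}
\mathcal V(U)&\le\Big(1+\frac\rho N\Big)\Big(\frac1{2C}+O(C^{-2})\Big)&&\text{for every ansatz,}\\
\mathcal V(U)&\ge\frac{1+\rho}N\Big(\frac1{4C}+O(C^{-2})\Big)&&\text{under the sign condition,}\\
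\mathcal V(U_{\rm IQP})&=\Big(1+\frac\rho N\Big)\Big(\frac1{4C}+O(C^{-2})\Big).
\end{aligned}
$$

These are Eqs. (96), (99) and (111) of [5], each divided by four. The factor $1/4$ is present in the first line of Eq. (69) there and is omitted from the second line onward. This does not affect the orders stated in [5].

## D Helper lemmas

The first lemma is a standard fact about the sphere, used in Appendix A.4.

**Lemma 3** *Let $z$ be a coordinate of a uniform unit vector in $\mathbb R^{2C}$, with $C\ge2$. Then $\mathbb Ez^2=1/(2C)$ and $\Pr(z^2\le\delta^2/C)\le2\delta$.*

*Proof.* The $2C$ squared coordinates have the same mean and sum to one. The density of $z$ on $[-1,1]$ is

$$
\frac{\Gamma(C)}{\sqrt\pi\,\Gamma(C-\frac12)}\,(1-z^2)^{C-3/2}.
$$

Log-convexity gives $\Gamma(C)^2\le\Gamma(C-\frac12)\Gamma(C+\frac12)\le C\,\Gamma(C-\frac12)^2$, so the density is at most $\sqrt C$. The event in question is an interval of length $2\delta/\sqrt C$. $\square$

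The second lemma is used only for the comparison in Appendix C.

**Lemma 4** *We have $m^2=\frac12+O(C^{-1})$, and $\mathbb E(v^T\xi_1)^2\le2\|v\|^2/C$ for every $v\in\mathbb R^C$.*

*Proof.* Let $t=w/C$, so that $u^Tx_1=\sqrt t$. Over all strings, $(t-\frac12)^2$ has mean $1/(4C)$. Removing the zero string, where it is largest, cannot raise this mean. Since $|\sqrt t-\sqrt{1/2}|\le\sqrt2\,|t-\frac12|$, we get $s:=\operatorname{Var}\sqrt t\le1/(2C)$. Therefore

$$
m^2=\mathbb Et-s=\frac1{2(1-2^{-C})}-s=\frac12+O(C^{-1}).
$$

The covariance matrix of $x_1$ is invariant under coordinate permutations, so it has the form $s\,uu^T+s'(\mathbb 1-uu^T)$. Its trace is at most one, which gives $s'\le1/(C-1)\le2/C$. Both eigenvalues are thus at most $2/C$. $\square$
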